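# A short proof of concentration for variational empirical Bayes in high-dimensional linear models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In sparse linear regression, a Gaussian prior centered at the least squares estimator is convenient for computation, but its dependence on the data complicates the theory. Yang and Martin (2020) obtained concentration rates for a mean-field approximation to the resulting posterior by transferring tail bounds from the posterior itself. In this paper, we give a self-contained proof that needs no theory for that posterior. A Gaussian shift shows that the data-driven centering multiplies a certain exponential moment by exactly $(1-\alpha)^{-1}$ per active coefficient, where $\alpha$ is the power on the likelihood. Jensen's inequality then bounds prediction error and model size together. We also show that a sparsity condition, used in the original proof but omitted from the theorem, is necessary.

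## 1 Introduction

Suppose that a response vector is generated by the linear model

$$
y=X\beta^\star+\sigma\xi,\qquad \xi\sim \mathsf N_n(0,I_n), \tag{1}
$$

where $X$ is a fixed $n\times p$ matrix with $p\ge n$, the scale $\sigma>0$ is known, and $\beta^\star$ has an unknown number $s$ of non-zero entries. Priors with fixed Gaussian slabs shrink large coefficients too much (Castillo and van der Vaart 2012). Heavier tails are one remedy (Castillo et al. 2015). Another, due to Martin et al. (2017), is to center the slab at the least squares estimator and raise the likelihood to a power $\alpha<1$. The main theorem of Yang and Martin (2020, Theorem 1) says that the mean-field approximation to this empirical Bayes posterior concentrates at rate $s\log(p/s)$ in squared prediction error.

Their proof has several layers. It starts from an exponential tail bound for the exact posterior, obtained by estimating the numerator and denominator in Bayes's formula. The numerator requires Hölder's inequality to separate the likelihood from the random prior density, followed by a calculation of moments of that density (Martin et al. 2017, Lemma 2; see also Martin and Walker 2019). The Hölder argument is used again, together with a Gaussian trial distribution, to bound the expected Kullback–Leibler divergence between the approximation and the posterior. A transfer theorem of Ray and Szabó (2022, Theorem 5) then combines the two bounds.

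More direct arguments are known when the prior does not depend on the data. For fractional likelihoods, one can apply Jensen's inequality, in its Donsker–Varadhan form, to a single exponential moment; see Zhang (2006), Bhattacharya et al. (2019) and, for variational approximations, Alquier and Ridgway (2020) and Yang et al. (2020). That moment is computed by exchanging the expectation over the data with the integral over the prior, which is not possible for an empirical prior. For the ordinary likelihood, Li et al. (2026) and Huang et al. (2026) analyze the variational objective directly. They use fixed spike-and-slab priors, maximal inequalities for the noise, and bounds on the size of $\beta^\star$.

In this paper, we observe that the exponential moment can be evaluated exactly for the empirical prior too. The tempered likelihood ratio, suitably weighted, is the density of a shift of $y$. Least squares is linear, so the shift merely dilates the prior by the factor $(1-\alpha)^{-1}$. We have not seen the resulting identity, equation (10), elsewhere. With it, the fixed-prior Jensen argument and the trial distribution of Yang and Martin finish the proof. The Hölder argument, the moments of the prior density, the posterior tail bounds, the bound on the divergence from the posterior, and the transfer theorem are no longer needed.

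One correction to the original statement is required. Its proof takes $\log s/\log(p/s)$ to be bounded, which does not follow from the listed hypotheses. We prove the theorem whenever this ratio is bounded, show that it is false otherwise, and obtain the rate $s\log p$ in both cases.

Section 2 sets out the model and states the concentration results. Section 3 treats the exceptional regime, and Section 4 closes with some remarks. The proofs are in two appendices, and the whole proof of the main theorem is Appendix A.1.

## 2 High-dimensional regression

### 2.1 The empirical prior and its posterior

Identify $\beta\in\mathbb R^p$ with $(S,\beta_S)$, where $S=S_\beta=\{j:\beta_j\ne0\}$ is its configuration. Densities are taken with respect to counting measure in $S$ and Lebesgue measure in $\beta_S$. When $S=\varnothing$, integration means evaluation at $\beta=0$, and zero-dimensional densities and determinants equal 1. All norms are Euclidean.

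As in Yang and Martin (2020), every column of $X$ has squared norm $n$, and any $n$ columns are linearly independent. Write $X_S$ for the submatrix with columns in $S$. For $|S|\le n$, the least squares estimator in configuration $S$ is $H_Sy$, where

$$
H_S=(X_S^\top X_S)^{-1}X_S^\top .
$$

Fix $a,c,\gamma>0$ and $\alpha\in(0,1)$. Up to normalization, the prior weight of $S$ is

$$
\pi(S)=\binom p{|S|}^{-1}(cp^a)^{-|S|},\qquad |S|\le n, \tag{2}
$$

and larger configurations have weight zero. Given $S$, the prior density of $\beta_S$ is $g_S(\beta_S-H_Sy)$, where $g_S$ is the $\mathsf N\big(0,\gamma^{-1}\sigma^2(X_S^\top X_S)^{-1}\big)$ density. The posterior $\pi^n$ is proportional to

$$
\tilde\pi^n(S,\beta_S)=\pi(S)\,R(\beta)^\alpha\,g_S(\beta_S-H_Sy),
\qquad
R(\beta)=\exp\Big\{\frac{\|y-X\beta^\star\|^2-\|y-X\beta\|^2}{2\sigma^2}\Big\}. \tag{3}
$$

We have left $\pi$ unnormalized and divided the likelihood by its value at $\beta^\star$. Neither choice affects $\pi^n$ or the approximation defined next.

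### 2.2 Variational approximation

The mean-field family $\mathscr Q$ consists of the product distributions

$$
\bigotimes_{j=1}^p\big\{\phi_j\,\mathsf N(\mu_j,\tau_j^2)+(1-\phi_j)\,\delta_0\big\},
\qquad \mu_j\in\mathbb R,\quad \tau_j^2>0,\quad \phi_j\in[0,1].
$$

The variational approximation $q^n$ is a measurably chosen maximizer over $\mathscr Q$ of the evidence lower bound

$$
K(q)=\mathsf E_q\log(\tilde\pi^n/q). \tag{4}
$$

Here $\mathsf E_q$ averages over $\beta\sim q$ with $y$ held fixed. We write $\mathsf E_{\beta^\star}$ for the average over $y$ under (1).

### 2.3 Asymptotic theory

Put $S^\star=S_{\beta^\star}$ and $s=|S^\star|$. Fix $c_0>0$, and let $\mathcal B_n$ be the set of $\beta^\star$ with $s\le n$ that satisfy the eigenvalue condition of Yang and Martin,

$$
\lambda_{\min}\big(n^{-1}X_{S^\star}^\top X_{S^\star}\big)\ge c_0\,s/p. \tag{5}
$$

The target rate is $\varepsilon_n^2(\beta^\star)=s\log(p/s)$. For $s=0$, condition (5) is void and $\varepsilon_n^2=0$.

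For fixed $\delta\in(0,1)$, let $\mathcal B_n(\delta)$ be the subset of $\mathcal B_n$ on which

$$
s\le p^{1-\delta}. \tag{6}
$$

Requiring (6) for some $\delta$ is the same as requiring $\log s/\log(p/s)$ to be bounded, as is done in Appendix C of Yang and Martin (2020). It holds automatically if $p\ge n^{1+\eta}$ for some fixed $\eta>0$. Their further assumptions, $s=o(n)$ and $s\log(p/s)<n$, are not needed here.

We begin with the main theorem, which we obtain from a finite-sample bound on the first moment.

**Theorem 1.** *There is a constant $p_0$, depending only on $(a,c,c_0,\alpha,\gamma)$, such that for all $p\ge p_0$ and $\beta^\star\in\mathcal B_n$,*

$$
\mathsf E_{\beta^\star}\mathsf E_{q^n}\Big\{\frac{\alpha(1-\alpha)}{2\sigma^2}\|X(\beta-\beta^\star)\|^2+\frac a2|S_\beta|\log p\Big\}\le (a+2)\,s\log p+\log 2. \tag{7}
$$

*Consequently, for every $\delta\in(0,1)$ and every sequence $M_n\to\infty$,*

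$$
\sup_{\beta^\star\in\mathcal B_n(\delta)}\mathsf E_{\beta^\star}\,q^n\big(\|X(\beta-\beta^\star)\|^2>M_n\varepsilon_n^2(\beta^\star)\big)\to0,\qquad n\to\infty. \tag{8}
$$

The second term in (7) controls the number of active coefficients. The effective dimension result of Yang and Martin (2020, Theorem 2) therefore follows as well, and it does not require (6).

**Theorem 2.** *For every sequence $M_n\to\infty$,*

$$
\sup_{\beta^\star\in\mathcal B_n}\mathsf E_{\beta^\star}\,q^n\big(|S_\beta|>M_ns\big)\to0,\qquad n\to\infty.
$$

To estimate $\beta^\star$ itself, one needs the sparse singular value

$$
\kappa_X(k)=\inf\big\{\|X\beta\|/\|\beta\|:0<|S_\beta|\le k\big\}.
$$

Theorem 3 of Yang and Martin (2020) involves $\kappa_X(Cs)$ for a suitable constant $C>2$. We give an explicit constant, and make no claim for smaller ones. The case $\beta^\star=0$ is already covered by Theorem 2.

**Theorem 3.** *Let $C=5+12/a$. For every $\delta\in(0,1)$ and every sequence $M_n\to\infty$,*

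$$
\sup_{\beta^\star}\mathsf E_{\beta^\star}\,q^n\Big(\|\beta-\beta^\star\|^2>\frac{M_n\varepsilon_n^2(\beta^\star)}{\kappa_X^2(Cs)}\Big)\to0,\qquad n\to\infty,
$$

*the supremum being over the non-zero $\beta^\star\in\mathcal B_n(\delta)$ with $\kappa_X(Cs)>0$.*

## 3 Special case: nearly linear sparsity

If no $\delta$ makes (6) hold for all large $n$, then, along a subsequence,

$$
\frac{\log p}{\log(p/s)}\to\infty. \tag{9}
$$

The hypotheses listed by Yang and Martin allow this. For example, $p=\lceil n\log n\rceil$ and $s=\lfloor n/\log n\rfloor$ satisfy (9), together with $p\gg n$, $s=o(n)$ and, eventually, $s\log(p/s)<n$.

In this regime the prior (2) charges about $a\log p$ for each variable, while the target rate allows an error of only $\log(p/s)$ for each. Signals of intermediate strength are discarded, at too high a cost. The effect is familiar from thresholding (e.g., Abramovich et al. 2006), and the next result shows that $q^n$ suffers from it.

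**Theorem 4.** *Suppose that $p\ge n$, $1\le s=o(n)$, and (9) holds. Then there are designs $X$ as in Section 2.1, vectors $\beta^\star$ with $|S^\star|=s$ and $n^{-1}X_{S^\star}^\top X_{S^\star}=I_s$, and a sequence $M_n\to\infty$ such that*

$$
\mathsf E_{\beta^\star}\,q^n\big(\|X(\beta-\beta^\star)\|^2>M_n\varepsilon_n^2(\beta^\star)\big)\to1.
$$

Thus Theorem 1 covers every sequence $(n,p,s)$ for which the original statement is true for all admissible designs and signals. For the remaining sequences, (7) still gives concentration at rate $s\log p$.

## 4 Conclusion

We have derived the concentration properties of the variational empirical Bayes posterior from an exact moment identity, one trial distribution, and Jensen's inequality. The dependence of the prior on the data enters the identity only through the Jacobian $(1-\alpha)^{-|S|}$, which the prior on configurations absorbs.

The argument applies somewhat more widely. The identity holds for any fixed probability density $g_S$, Gaussian or not. Also, the proof of Theorems 1 and 2 uses only that the evidence lower bound of $q^n$ is at least that of the trial distribution. These theorems therefore hold for any larger variational family, and for the exact posterior, which maximizes (4) over all distributions.

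## A Proofs from Section 2.3

Dividing $y$, $\beta$ and $\beta^\star$ by $\sigma$ preserves $\mathscr Q$ and the form of (3) and (4). We may therefore take $\sigma=1$ in both appendices. Write

$$
u=X(\beta-\beta^\star),\qquad t=\tfrac12\alpha(1-\alpha),\qquad h(\beta)=t\|u\|^2+\tfrac a2|S_\beta|\log p,
$$

and note that $\log R(\beta)=u^\top\xi-\frac12\|u\|^2$. Assume throughout that

$$
p\ge p_0:=\max\Big\{2,\ \Big(\frac{2}{c(1-\alpha)}\Big)^{2/a},\ \frac{c^2(\alpha+\gamma)}{c_0\gamma}\Big\}.
$$

### A.1 Proof of Theorems 1 and 2

*Step 1: an exact moment.* Fix $S$ with $|S|\le n$, and fix $\beta_S$. The factor

$$
e^{t\|u\|^2}R(\beta)^\alpha=\exp\big(\alpha u^\top\xi-\tfrac12\|\alpha u\|^2\big)
$$

is the density of $\mathsf N_n(\alpha u,I_n)$ with respect to $\mathsf N_n(0,I_n)$, evaluated at $\xi$. Inside an expectation, it therefore has the effect of replacing $y$ by $y+\alpha u$. Since $H_Su=\beta_S-H_SX\beta^\star$,

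$$
\mathsf E_{\beta^\star}\big\{e^{t\|u\|^2}R(\beta)^\alpha g_S(\beta_S-H_Sy)\big\}
=\mathsf E_{\beta^\star}\,g_S\big((1-\alpha)\beta_S-H_S(y-\alpha X\beta^\star)\big).
$$

Integrate over $\beta_S$ and apply Tonelli's theorem. Because $g_S$ is a probability density,

$$
\mathsf E_{\beta^\star}\int e^{t\|u\|^2}R(\beta)^\alpha g_S(\beta_S-H_Sy)\,d\beta_S=(1-\alpha)^{-|S|}. \tag{10}
$$

Let $Z=\sum_S\int e^{h}\,\tilde\pi^n\,d\beta_S$. Multiplying (10) by $\pi(S)p^{a|S|/2}$ and summing over $S$ gives

$$
\mathsf E_{\beta^\star}Z=\sum_{k=0}^n\big\{c(1-\alpha)p^{a/2}\big\}^{-k}\le2. \tag{11}
$$

*Step 2: a trial distribution.* Following Yang and Martin, let $q_0\in\mathscr Q$ be the distribution under which $S=S^\star$ and

$$
v:=\beta_{S^\star}-H_{S^\star}y\sim\mathsf N_s\big(0,\{n(\alpha+\gamma)\}^{-1}I_s\big).
$$

The least squares residual is orthogonal to $X_{S^\star}v$ and is no longer than $y-X\beta^\star$. Hence $\log R(\beta)\ge-\frac12\|X_{S^\star}v\|^2$. Writing out the two Gaussian densities, we get

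$$
\log\frac{\tilde\pi^n}{q_0}\ge\log\pi(S^\star)+\frac12\log\det\frac{\gamma X_{S^\star}^\top X_{S^\star}}{n(\alpha+\gamma)}+\frac{\alpha+\gamma}2\big(n\|v\|^2-\|X_{S^\star}v\|^2\big).
$$

The last term has mean zero under $q_0$, because $\operatorname{tr}(X_{S^\star}^\top X_{S^\star})=ns$. By $\binom ps\le p^s$, condition (5) and $p\ge p_0$, we have for every $y$

$$
K(q^n)\ge K(q_0)\ge-s\log(cp^{a+1})-\frac s2\log\frac{(\alpha+\gamma)p}{c_0\gamma}\ge-(a+2)\,s\log p. \tag{12}
$$

*Step 3: Jensen's inequality.* By concavity of the logarithm,

$$
\mathsf E_{q^n}h+K(q^n)=\mathsf E_{q^n}\log\frac{e^h\tilde\pi^n}{q^n}\le\log Z. \tag{13}
$$

Insert (12) and take expectations. Since $\mathsf E_{\beta^\star}\log Z\le\log\mathsf E_{\beta^\star}Z\le\log2$, this proves (7).

The two limits follow from Markov's inequality. If $s\ge1$, the right side of (7) is at most $(a+3)s\log p$, and (6) says that $\varepsilon_n^2\ge\delta s\log p$. Therefore

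$$
\mathsf E_{\beta^\star}q^n\big(\|u\|^2>M_n\varepsilon_n^2\big)\le\frac{a+3}{t\delta M_n}
\qquad\text{and}\qquad
\mathsf E_{\beta^\star}q^n\big(|S_\beta|>M_ns\big)\le\frac{2(a+3)}{aM_n},
$$

on $\mathcal B_n(\delta)$ and $\mathcal B_n$, respectively. If $s=0$, both events imply $|S_\beta|\ge1$. By (7), this has expected probability at most $2\log2/(a\log p)$, which tends to zero because $p\ge n$. ∎

### A.2 Proof of Theorem 3

We use the independence of the coordinates under $q^n$ to pass from prediction error to estimation error. Huang et al. (2026) use it for the same purpose.

By (11), the event $\{Z\le p\}$ has probability at least $1-2/p$. Fix $y$ in this event. Then (12) and (13) give $\mathsf E_{q^n}h\le(a+3)s\log p$, so

$$
r:=\mathsf E_{q^n}\|u\|^2\le\frac{a+3}{t\delta}\,\varepsilon_n^2,
\qquad
\mathsf E_{q^n}|S_\beta|\le\frac{2(a+3)}a\,s=\frac{(C-1)s}2.
$$

Let $\beta,\beta'$ be independent draws from $q^n$, with joint expectation $\mathsf E$. The coordinates of $\beta-\beta'$ are independent and centered, and the columns of $X$ have squared norm $n$. Thus

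$$
n\,\mathsf E\|\beta-\beta'\|^2=\mathsf E\|X(\beta-\beta')\|^2=2\,\mathsf E\|u-\mathsf Eu\|^2\le2r.
$$

The event $A=\{|S_{\beta'}|\le(C-1)s\}$ is independent of $\beta$, and it has probability at least $1/2$ by Markov's inequality. On $A$, the vector $\beta'-\beta^\star$ has at most $Cs$ non-zero entries. With $\kappa=\kappa_X(Cs)$, it follows that

$$
1_A\|\beta-\beta^\star\|^2\le2\|\beta-\beta'\|^2+2\kappa^{-2}\|X(\beta'-\beta^\star)\|^2.
$$

A coordinate vector in the definition of $\kappa$ shows that $\kappa^2\le n$. Taking expectations, we obtain

$$
\tfrac12\,\mathsf E_{q^n}\|\beta-\beta^\star\|^2\le\frac{4r}n+\frac{2r}{\kappa^2}\le\frac{6r}{\kappa^2}.
$$

By Markov's inequality, the expected probability in the theorem is at most

$$
\frac2p+\frac{12(a+3)}{t\delta M_n},
$$

which tends to zero uniformly in $\beta^\star$. ∎

## B Proofs from Section 3

*Proof of Theorem 4.* Take $n$ large enough that $2s\le n$. Let $e_1,\dots,e_n$ be the standard basis of $\mathbb R^n$, and put $w=e_1+\dots+e_s$. We first construct a design as in Section 2.1 whose first $s$ columns are $\sqrt n\,e_1,\dots,\sqrt n\,e_s$ and for which

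$$
\operatorname{dist}^2\big(w,\operatorname{span}X_S\big)>s/3\qquad\text{whenever }|S|\le s/2. \tag{14}
$$

To begin, choose the other $p-s$ columns to have norm $\sqrt n$, to be orthogonal to $e_1,\dots,e_s$, and to have any $s$ of them linearly independent. This is possible because $n-s\ge s$. If $|S|\le s/2$, then $X_S$ has full column rank, and every vector in its span vanishes in at least $s/2$ of the first $s$ coordinates. The squared distance in (14) is therefore at least $s/2$.

This distance is continuous in $X_S$ at matrices of full column rank, and there are finitely many $S$. So (14) survives all sufficiently small perturbations of $X$. Move the last $p-s$ columns slightly, one at a time and preserving their norms, so that each avoids the finitely many subspaces spanned by at most $n-1$ earlier columns. Any $n$ columns are now linearly independent, as required.

Next, let

$$
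b=\{\log p\cdot\log(p/s)\}^{1/4},
$$

and set $\beta_j^\star=b/\sqrt n$ for $j\le s$ and $\beta_j^\star=0$ otherwise. Then $X\beta^\star=bw$. The point mass at the origin belongs to $\mathscr Q$, so

$$
K(q^n)\ge\alpha\log R(0)=-\alpha b\,w^\top\xi-\tfrac12\alpha sb^2.
$$

Inserting this in (13) and using (11) gives

$$
\mathsf E_{\beta^\star}\mathsf E_{q^n}h\le\log2+\tfrac12\alpha sb^2.
$$

By (9), $b^2=o(\log p)$. Markov's inequality therefore yields

$$
\mathsf E_{\beta^\star}q^n\big(|S_\beta|>s/2\big)\le\frac{4\log2+2\alpha sb^2}{a\,s\log p}\to0.
$$

On the other hand, (14) shows that every $\beta$ with $|S_\beta|\le s/2$ satisfies

$$
\|X(\beta-\beta^\star)\|^2>\frac{sb^2}3=M_n\varepsilon_n^2(\beta^\star),
\qquad\text{where } M_n=\frac13\Big\{\frac{\log p}{\log(p/s)}\Big\}^{1/2}\to\infty.
$$

The last two displays prove the theorem. ∎

## References

Abramovich, F., Benjamini, Y., Donoho, D. L., and Johnstone, I. M. (2006). Adapting to unknown sparsity by controlling the false discovery rate. *Annals of Statistics*, 34:584–653.

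Alquier, P. and Ridgway, J. (2020). Concentration of tempered posteriors and of their variational approximations. *Annals of Statistics*, 48:1475–1497.

Bhattacharya, A., Pati, D., and Yang, Y. (2019). Bayesian fractional posteriors. *Annals of Statistics*, 47:39–66.

Castillo, I., Schmidt-Hieber, J., and van der Vaart, A. (2015). Bayesian linear regression with sparse priors. *Annals of Statistics*, 43:1986–2018.

Castillo, I. and van der Vaart, A. (2012). Needles and straw in a haystack: Posterior concentration for possibly sparse sequences. *Annals of Statistics*, 40:2069–2101.

Huang, Q., Zhang, H., and Zhang, H. (2026). A structured variational Bayes method for sparse linear regression: Theory and computation. arXiv:2612.04907.

Li, H., Golub, Y., and Lu, X. (2026). Adaptive mixture variational inference for spike-and-slab regression. arXiv:2609.38656.

Martin, R., Mess, R., and Walker, S. G. (2017). Empirical Bayes posterior concentration in sparse high-dimensional linear models. *Bernoulli*, 23:1822–1847.

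Martin, R. and Walker, S. G. (2019). Data-driven priors and their posterior concentration rates. *Electronic Journal of Statistics*, 13:3049–3081.

Ray, K. and Szabó, B. (2022). Variational Bayes for high-dimensional linear regression with sparse priors. *Journal of the American Statistical Association*, 117:1270–1281.

Yang, Yue and Martin, R. (2020). Variational approximations of empirical Bayes posteriors in high-dimensional linear models. arXiv:2007.15930.

Yang, Yun, Pati, D., and Bhattacharya, A. (2020). $\alpha$-variational inference with statistical guarantees. *Annals of Statistics*, 48:886–905.

Zhang, T. (2006). From $\varepsilon$-entropy to KL-entropy: Analysis of minimum information complexity density estimation. *Annals of Statistics*, 34:2180–2210.
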